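# The exact rate of random walk approximations to optimal stopping problems with smooth payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider finite-horizon optimal stopping of $d$-dimensional Brownian motion, with a payoff that is bounded together with its derivatives up to parabolic order four. Approximate the motion by a random walk with time step $\delta$, whose increments have finite moments of all orders and match the normal moments up to order three. With no assumption on the stopping boundary, we show that the error in the value function is $O(\delta)$ at every continuation point and $O(\delta\log\log\log(1/\delta))$ uniformly. For every such walk with a nonzero fourth cumulant, including the symmetric Bernoulli walk, the triple logarithm is attained by a smooth payoff. For the remaining walks the uniform error is $O(\delta)$.

*Keywords:* Optimal stopping; random walk; rate of convergence; parabolic obstacle problem; singular free boundary point

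2020 Mathematics Subject Classification: Primary 60G40; Secondary 35R35, 65M15

## 1. Introduction

Chernoff [3] and Chernoff and Petkau [4], [5] developed the method of solving an optimal stopping problem for Brownian motion by backward induction on a random walk. Let $g$ be the payoff, $v$ the value function, and $v_\delta$ the value function for a walk with time step $\delta$. Lai, Yao and AitSahlia [11] proved, for a slightly modified induction, that
$$v_\delta-v=O(\delta) \tag{1.1}$$
uniformly in time and locally uniformly in space. They used this to justify Chernoff's correction of the stopping boundary. Their theorem is one-dimensional, and its hypotheses involve the unknown solution. The continuation region must have the form $\{x<b(t)\}$ with $b\in C^1$, and $g_t+\frac12g_{xx}$ must be strictly negative along $b$.

These hypotheses can fail for smooth payoffs. Components of the continuation region may appear, merge or vanish, and in higher dimensions the boundary may have a large singular set; see [2], [14] and [15]. Earlier estimates without such hypotheses give less than (1.1). Lamberton [12] obtained bounds for general one-dimensional problems, and in [13] the bound $O(\delta|\log\delta|^\alpha)$ for the American put. In several dimensions, Jakobsen [10] and Šiška [17] obtained fractional powers of the step size, for more general diffusions and rougher payoffs. Dupuis and Wang [7] found exact rates in a one-dimensional problem where only the stopping times are discretized.

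In this paper we determine what becomes of (1.1) for an arbitrary smooth payoff in any dimension. Put
$$\ell(a)=\log\log\log(100+1/a),$$
and let $r(z)$ be the parabolic distance from $z=(x,t)$ to the stopping set, truncated at 1. Assume that the payoff has bounded derivatives as in (2.1) and that the walk satisfies the moment conditions (3.1). Theorem 3.1 states that
$$|v_\delta(z)-v(z)|\le C\,\delta\,\ell\big(\max\{\delta,r(z)^2\}\big). \tag{1.2}$$
Thus (1.1) always holds on compact subsets of the continuation region, and the uniform error is $O(\delta\ell(\delta))$.

The factor $\ell$ cannot be removed. Chernoff's associated problem [3] has a unit cost per unit time and a reward for reaching the horizon. Replace that reward by a small smooth bump. Theorem 4.1 shows that (1.2) is then sharp, both in $\delta$ and in $r(z)$, whenever the walk has a nonzero fourth cumulant. In particular, the uniform estimate (1.1) is false for the Bernoulli walk, even in one dimension with $C^\infty$ data.

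The proof reduces the error to $\delta$ times a singular integral over the stopping set. Each dyadic time scale contributes a bounded amount to this integral, which gives a factor $\log(1/\delta)$ at once. To improve on this we divide the scales into two ranges. In one, the stopping set resembles a half-space or the whole space, and the integral cancels. In the other, the stopping set has small Gaussian measure, and we bound the sum of these measures over the scales.

We use the monotonicity formulas of Weiss [18] and Monneau [16], whose parabolic forms are treated in [14]. We also use Łojasiewicz inequalities, which Colombo, Spolaor and Velichkov [6] introduced for constrained flows of obstacle type. The versions needed here are proved below.

Section 2 collects properties of the value function. Section 3 proves (1.2), and Section 4 proves that it is sharp. Two technical lemmas are proved in Appendix A.

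## 2. Value function and stopping set

Fix $d\ge1$ and $T>0$. The payoff is $\hat g(x,t)=g(x,t)+g_*(x)\mathbf 1_{\{t=T\}}$, and we write $g_T=\hat g(\cdot,T)$. We are interested in starting times $t\ge0$, but it is convenient to have $g$ defined on $\mathbb R^d\times[-1,T]$. We assume that $g_*\ge0$ and that
$$\partial_t^j\partial_x^\alpha g\ \ (2j+|\alpha|\le4)\quad\text{and}\quad\partial_x^\alpha g_*\ \ (|\alpha|\le4)\quad\text{are continuous and bounded by }K_0. \tag{2.1}$$
For a standard Brownian motion $B$ in $\mathbb R^d$, let
$$v(x,t)=\sup_{t\le\tau\le T}\mathrm E[\hat g(B_\tau,\tau)\mid B_t=x],$$
the supremum being over stopping times. Define
$$u=v-g,\qquad\Lambda=\{u=0\},\qquad G=g_t+\tfrac12\Delta g,\qquad\mu=-G\,\mathbf 1_{\Lambda\cap\{t<T\}},$$
with $\mu=0$ after time $T$. The distance between $(x,t)$ and $(x',t')$ is $\max\{|x-x'|,|t-t'|^{1/2}\}$, and $r(z)=\min\{1,\operatorname{dist}(z,\Lambda)\}$. We write
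$$D_av(x,t)=v(x,t+a)+v(x,t-a)-2v(x,t)$$
whenever the three times lie in $[-1,T]$.

Throughout, $Z$ is a standard normal vector with density $\phi$. Unless stated otherwise, constants $C$ depend only on $d$, $T$, $K_0$, the law of the increments of the walk, and the polynomial $H$ when one is present.

### 2.1. Regularity and integral representation

Estimates like (a) below are classical; see, for example, [9]. Formula (2.2) is the early exercise decomposition, as in [11, Section 2.2].

**Lemma 2.1.** (a) *The functions $u$ and $v$ are Lipschitz with constant $C$. Moreover, $|\nabla^2u|\le C$ and $D_av\ge-Ca^2$. In particular, $u(z)\le C\operatorname{dist}(z,\Lambda)^2$.*

(b) *We have $\mu\ge0$ and $u_t+\frac12\Delta u=-G\mathbf 1_{\{u>0\}}$ almost everywhere, and*
$$v(x,t)=\mathrm E\,g_T(x+\sqrt{T-t}\,Z)+\int_0^\infty\mathrm E\,\mu(x+\sqrt s\,Z,t+s)\,ds. \tag{2.2}$$

(c) *If $(x^*,t^*)\in\Lambda$ and $0<s<T-t^*$, then $\mathrm E\,\nabla^2u(x^*+\sqrt sZ,t^*+s)\ge-C\sqrt{T-t^*}\,I$.*

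(d) *If $0<a\le r(z)^2/4$, then $|D_av(z)|\le Ca^2/r(z)^2$.*

*Proof.* (a) Allow stopping only at the times $T-n\varepsilon$. The values at these times satisfy $v_0=g_T$ and $v_n=\max\{g_n,Pv_{n-1}\}$, where $g_n=g(\cdot,T-n\varepsilon)$ and $P$ is the Brownian transition operator over time $\varepsilon$. Rounding stopping times upwards shows that they converge to $v$ as $\varepsilon\to0$.

The recursion preserves a Lipschitz bound in $x$ and a lower bound on the Hessian. Also $\sup|v_1-v_0|\le C\varepsilon$, and by induction $\sup|v_{n+1}-v_n|\le C\varepsilon$.

Let $d_n=v_{n+1}+v_{n-1}-2v_n$. Where $v_n=g_n$, we have $d_n\ge g_{n+1}+g_{n-1}-2g_n\ge-C\varepsilon^2$. Elsewhere $d_n\ge Pd_{n-1}$ if $n\ge2$, and $d_1\ge(P-I)^2g_T\ge-C\varepsilon^2$. Hence $d_n\ge-C\varepsilon^2$ for all $n$.

These bounds pass to the limit. Finally, $v(B_t,t)$ is a supermartingale, so $\frac12\Delta v\le-v_t\le C$. Together with the lower bound, this bounds the Hessian.

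(b) A point with $t<T$ and $G>0$ is a continuation point, so $\mu\ge0$. On the open set $\{u>0\}$ we have $v_t+\frac12\Delta v=0$, while $u_t$ and $\nabla^2u$ vanish almost everywhere on $\Lambda$. This gives the equation, and the generalized Itô formula gives (2.2).

(c) For a unit vector $e$ and every $h>0$,
$$0\le g_*(x+he)+g_*(x-he)\le2g_*(x)+h^2\partial_{ee}g_*(x)+Ch^4.$$
Thus $\nabla^2g_*\ge-C\sqrt{g_*}\,I$. Let $\tau$ be optimal for $(x,t)$. The function
$$y\mapsto\mathrm E\Big[\int_t^\tau G(B_s+y,s)\,ds+g_*(B_T+y)\mathbf 1_{\{\tau=T\}}\,\Big|\,B_t=x\Big]$$
touches $u(x+\cdot,t)$ from below at $y=0$. Hence, for almost every $x$,
$$\nabla^2u(x,t)\ge-C\big\{T-t+\mathrm E[g_*(B_T)^{1/2}\mid B_t=x]\big\}I.$$
Take $t=t^*+s$, average over $x=x^*+\sqrt sZ$, and use $g_*(y)=u(y,T)\le C(|y-x^*|^2+T-t^*)$.

(d) The first term of (2.2) has a bounded second time derivative. The second is the convolution of $\mu$ with the heat kernel, whose second time derivative is at most $C\varrho^{-d-4}$ at distance $\varrho$ from its pole. Hence $|v_{tt}|\le C/r(z)^2$ within distance $r(z)/2$ of $z$. ∎

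### 2.2. Singular integrals over the stopping set

For a polynomial $H$ and $z=(x,t)$, define
$$k_z^H(s)=\mathrm E[H(Z)\,\mu(x+\sqrt sZ,t+s)],\qquad s>0.$$
Clearly $|k_z^H|\le C$. The next lemma allows us to move the base point to $\Lambda$.

**Lemma 2.2.** *We have $\int_0^{r(z)^2}|k_z^H(s)|\,ds/s\le C$. If $z^*=(x^*,t^*)$ is within distance $\varrho$ of $z$, then*
$$\int_{2\varrho^2}^\infty\Big|\frac{k_z^H(s)}s-\frac{k_{z^*}^H(s+t-t^*)}{s+t-t^*}\Big|\,ds\le C.$$

*Proof.* For $s<r(z)^2$ only the event $|Z|\ge r(z)/\sqrt s$ contributes, so $|k_z^H(s)|\le Cs/r(z)^2$.

For the second claim, write $k_z^H(s)/s=\int\mathcal K(y-x,s)\mu(y,t+s)\,dy$, where $\mathcal K(y,s)=s^{-1-d/2}(H\phi)(y/\sqrt s)$. The $L^1(dy)$ norms of $\nabla\mathcal K$ and $\partial_s\mathcal K$ are at most $Cs^{-3/2}$ and $Cs^{-2}$. The integrand is therefore at most $C\varrho s^{-3/2}$. ∎

## 3. Theory of the approximation error

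Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$ such that, for all $\xi\in\mathbb R^d$ and $p>0$,
$$\mathrm E(\xi\cdot X)=\mathrm E(\xi\cdot X)^3=0,\qquad\mathrm E(\xi\cdot X)^2=|\xi|^2,\qquad\mathrm E|X|^p<\infty. \tag{3.1}$$
Lattice distributions are allowed. Let $S_n=X_1+\dots+X_n$, and define the fourth cumulant form
$$Q(\xi)=\tfrac1{24}\{\mathrm E(\xi\cdot X)^4-3|\xi|^4\}.$$
For $0<\delta\le1$, the *grid times* are the times $T-i\delta\ge-1$, $i=0,1,\dots$. At these times define
$$v_\delta(\cdot,T)=g_T,\qquad v_\delta(x,t)=\max\{g(x,t),\ \mathrm E\,v_\delta(x+\sqrt\delta X,t+\delta)\}. \tag{3.2}$$

**Theorem 3.1.** *Assume (2.1), with $g_*\ge0$, and (3.1). For every $x\in\mathbb R^d$ and every grid time $t\ge0$, the point $z=(x,t)$ satisfies*
$$|v_\delta(z)-v(z)|\le C\,\delta\,\ell\big(\max\{\delta,r(z)^2\}\big).$$
*If $Q\equiv0$, then $|v_\delta(z)-v(z)|\le C\delta$. The constant $C$ depends only on $d$, $T$, $K_0$ and the law of $X$.*

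**Remark 3.1.** The function $G$ may vanish or change sign, and no monotonicity in time is assumed. A constant drift, a constant covariance matrix and a discount factor can be absorbed into the payoff. Payoffs with kinks, such as that of the American put, do not satisfy (2.1) and are not treated here.

**Remark 3.2.** If $X$ is uniform on $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$, then (3.2) is the usual explicit finite difference scheme for the obstacle problem, and $Q\not\equiv0$. If the coordinates of $X$ are independent and take the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$, then $Q\equiv0$.

### 3.1. A smoothed local limit theorem

Let $\mathcal H_k$ be the span of the Hermite polynomials of degree $k$ on $\mathbb R^d$. Define $H_Q\in\mathcal H_4$ by $H_Q\phi=Q(\nabla)\phi$. The following lemma is proved in Appendix A. The smoothing variable $Y$ is built from the walk, so that it removes any lattice structure and is still bounded.

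**Lemma 3.1.** *There is a bounded random vector $Y$, having a density and independent of the walk, with the following property. For $j\ge1$ and $j\le s\le j+1$, the density of $(S_j+Y)/\sqrt s$ is within $Cs^{-3/2}$ in $L^1(\mathbb R^d)$ of*
$$\{1+s^{-1}(H_Q+H_{j,s})\}\,\phi,$$
*where $H_{j,s}\in\mathcal H_2$ has coefficients bounded by $C$.*

### 3.2. A canonical flow in Gaussian space

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\phi\,dy)$. Write $\mathrm EU=\langle U,1\rangle$, and let $\mathbb H^1$ and $\mathbb H^2$ be the Gaussian Sobolev spaces. The embeddings $\mathbb H^2\subset\mathbb H^1\subset L^2$ are compact. The operator
$$\mathcal L=\tfrac12(\Delta-y\cdot\nabla)+1$$
is self-adjoint with domain $\mathbb H^2$ and has eigenvalue $1-k/2$ on $\mathcal H_k$. For nonnegative $U\in\mathbb H^2$, define
$$f(U)=\mathcal LU-\mathbf 1_{\{U>0\}},\qquad W(U)=\tfrac14\|\nabla U\|^2-\tfrac12\|U\|^2+\mathrm EU,\qquad\mathcal D(U)=\tfrac12-W(U).$$
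Here $W$ is the Weiss energy. With $\Pi_k$ the projection on $\mathcal H_k$,
$$\mathcal D(U)=\sum_{k\ge0}\frac{2-k}4\,\|\Pi_k(U-1)\|^2. \tag{3.3}$$
Let $\mathcal R$ consist of the zero function and the functions $((e\cdot y)^+)^2$, $|e|=1$. Their energies are $0$ and $\frac14$, respectively. The following Łojasiewicz inequalities are proved in Appendix A.

**Lemma 3.2.** *For $K\ge1$ there are $\eta_0>0$ and $C$, depending only on $d$ and $K$, such that the following hold for every nonnegative $U\in\mathbb H^2$ with $\|U\|\le K$.*

(a) *If $0<\mathcal D(U)\le2\eta_0$, then $\mathcal D(U)\le C\|f(U)\|^{3/2}$.*

(b) *If $\mathcal D(U)\ge\eta_0$, there is $h\in\mathcal R$ with $\|U-h\|\le C\|f(U)\|$ and $|W(U)-W(h)|\le C\|f(U)\|^2$.*

After rescaling about a stopping point, $u$ will satisfy an equation of the form
$$\dot U=f(U)+\xi,\qquad U\ge0,\qquad\|U(\sigma)\|\le K,\qquad\|\xi(\sigma)\|\le Ke^{-\sigma/2}\qquad(\sigma\ge0). \tag{3.4}$$
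Here $U$ and $\dot U=\partial_\sigma U$ are locally square integrable in $\sigma$, with values in $\mathbb H^2$ and $L^2$ respectively. Put
$$\chi=\mathbf 1_{\{U=0\}},\qquad M(\sigma)=\langle1+|y|^2,\chi\rangle,\qquad A(\sigma)=\mathrm E\,\nabla^2U,\qquad c(\sigma)=1-\tfrac12\operatorname{tr}A(\sigma).$$
Let $\alpha(\sigma)$ be the negative part of the least eigenvalue of $A(\sigma)$, and let $\gamma=1/(4d+8)$.

**Lemma 3.3.** *For a solution of (3.4) there is $\sigma_*\in[0,\infty]$ with the following properties. The constants depend only on $d$, $K$ and $H$.*

(i) *For $H\in\mathcal H_2\cup\mathcal H_4$,*
$$\int_0^{\sigma_*}M\,d\sigma\le C,\qquad\int_{\sigma_*}^\infty\{\operatorname{dist}(U,\mathcal R)+|\langle H,\chi\rangle|\}\,d\sigma\le C.$$

(ii) *If $2\le\lambda<\sigma_*/2$, then for all $\sigma$ in a subset of $[\lambda/2,\lambda]$ of positive measure,*
$$M(\sigma)\le\frac C\lambda,\qquad\alpha(\sigma)\le C\Big\{\frac{c(\sigma)^+}{\log\lambda}+\lambda^{-\gamma}\Big\},\qquad\int_\lambda^{\sigma_*-\lambda}M\le C\{\alpha(\sigma)+\lambda^{-\gamma}\}.$$

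*Proof.* Since $\dot U=0$ almost everywhere on $\{U=0\}$, we have $\dot W=-\langle f,f+\xi\rangle$. Hence $\mathcal E=W+\frac12K^2e^{-\sigma}$ satisfies
$$\dot{\mathcal E}\le-\tfrac12\|f\|^2. \tag{3.5}$$
If $p\in1+\mathcal H_2$, then $\dot U=\mathcal L(U-p)+\chi+\xi$. By (3.3) this gives Monneau's identity
$$\frac12\frac d{d\sigma}\|U-p\|^2=2\mathcal D-\langle p,\chi\rangle+\langle\xi,U-p\rangle. \tag{3.6}$$
Taking $p=1$ shows that $\int_0^1W\le C$, so $\mathcal E(1)\le C$. Since $\mathcal E\ge-K^2/2$, it follows that $\int_1^\infty\|f\|^2\le C$.

Fix $\sigma_1\ge1$ with $\frac12K^2e^{-\sigma_1}\le\eta_0$, and set
$$\sigma_*=\inf\{\sigma\ge\sigma_1:\mathcal E(\sigma)\le\tfrac12-\eta_0\}.$$

*The range $\sigma\ge\sigma_*$.* Here Lemma 3.2(b) applies. Let $\Psi(a)=\operatorname{dist}(a,\{0,\frac14\})$. Whenever $\|f\|>e^{-\sigma/2}$ we have $\Psi(\mathcal E)\le C\|f\|^2$. By (3.5), almost every such $\sigma$ satisfies $\Psi(\mathcal E)>0$ and
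$$\|f\|\le-C\,\dot{\mathcal E}\,\Psi(\mathcal E)^{-1/2}.$$
Since $\mathcal E$ is monotone and bounded and $\Psi^{-1/2}$ is locally integrable, $\int_{\sigma_*}^\infty\|f\|\le C$.

For $H\in\mathcal H_k$ with $k\geq1$,
$$\langle H,\chi\rangle=\langle H,f\rangle-(1-k/2)\langle H,U\rangle.$$
The last term vanishes if $k=2$. If $k=4$, then $H$ is even, so $\langle H,((e\cdot y)^+)^2\rangle=\frac12\langle H,(e\cdot y)^2\rangle=0$. Hence $|\langle H,U\rangle|\le C\operatorname{dist}(U,\mathcal R)\le C\|f\|$. This proves the second bound in (i).

*The range $\sigma<\sigma_*$.* The function $\mathcal D_1=\frac12-\mathcal E$ is nondecreasing. If it is positive at some $\sigma\in[\sigma_1,\sigma_*)$, then Lemma 3.2(a) and (3.5) give $\dot{\mathcal D}_1\ge\mathcal D_1^{4/3}/C$ on $[\sigma,\sigma_*)$. Thus $\mathcal D_1(\sigma)^{-1/3}\ge(\sigma_*-\sigma)/C$. Consequently
$$\mathcal D(\sigma)\le C(1+\sigma_*-\sigma)^{-3}+Ce^{-\sigma},\qquad0\le\sigma<\sigma_*, \tag{3.7}$$
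where the first term is absent if $\sigma_*=\infty$. Integrating (3.6) with $p=(1+|y|^2)/(d+1)$ now gives $\int_0^{\sigma_*}M\le C$.

*Proof of* (ii). We may assume that $\lambda$ is large, since $|A|\le C$ and $\int_0^{\sigma_*}M\le C$. The bounds already obtained give a set of $\sigma\in[\lambda/2,\lambda]$ of positive measure on which $\|f\|^2+M\le C/\lambda$. Fix such a $\sigma$, and let
$$q=1+\Pi_2U(\sigma)=c(\sigma)+\tfrac12y^\top A(\sigma)y.$$
We have $\mathcal L(U-1)=f-\chi$, and the nonzero eigenvalues of $\mathcal L$ have modulus at least $\frac12$. Since $U\ge0$, it follows that
$$\|q^-\|\le\|U(\sigma)-q\|\le C\lambda^{-1/2}. \tag{3.8}$$

Let $R=\sqrt{\log\lambda}$. We claim that $q\ge-\lambda^{-\gamma}$ on $\{|y|\le R\}$. Otherwise $q\le-\frac12\lambda^{-\gamma}$ on a ball of radius $\lambda^{-\gamma}/(CR)$ inside $\{|y|\le R+1\}$. Then
$$\|q^-\|^2\ge C^{-1}\lambda^{-(d+2)\gamma}R^{-d}e^{-(R+1)^2/2}=\lambda^{-3/4-o(1)},$$
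which contradicts (3.8). Evaluating $q$ at $0$ and at an eigenvector of length $R$ gives $c(\sigma)\ge-\lambda^{-\gamma}$ and the stated bound on $\alpha(\sigma)$.

Put $\theta=\alpha(\sigma)+\lambda^{-\gamma}$, so that $q\ge-\theta(1+|y|^2)$ everywhere. The polynomial
$$p=\frac{q+2\theta(1+|y|^2)}{1+2(d+1)\theta}\in1+\mathcal H_2$$
satisfies $p\ge\theta(1+|y|^2)/C$ and $\|U(\sigma)-p\|\le C\theta$. Integrate (3.6) from $\sigma$ to $\sigma_*-\lambda$ and use (3.7). This gives
$$\theta\int_\lambda^{\sigma_*-\lambda}M\le C(\theta^2+\lambda^{-2}+e^{-\lambda/4})\le C\theta^2.\qquad∎$$

### 3.3. Bounds for the singular integrals

We measure how fast $u$ grows after $z=(x,t)$ by
$$\omega_z(a)=\min\{1,\,u(x,t+a)/a\}\quad\text{if }t+a\le T,\qquad\omega_z(a)=0\quad\text{otherwise}.$$
An integral $\int_2^L$ is understood to be zero if $L\le2$.

**Lemma 3.4.** *Let $z\in\mathbb R^d\times[-1,T]$. If $H\in\mathcal H_2$, then $\int_\delta^\infty|k_z^H(s)|\,ds/s\le C$. If $H\in\mathcal H_4$, then*
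$$\int_\delta^\infty|k_z^H(s)|\frac{ds}s\le C+C\int_2^L\frac{\omega_z(e^{-\lambda/8})}{\lambda\log\lambda}\,d\lambda,\qquad L=-\log\max\{\delta,r(z)^2\}. \tag{3.9}$$
*In particular, the left side of (3.9) is at most $C\ell(\max\{\delta,r(z)^2\})$.*

*Proof.* If $r(z)=1$, or if a nearest point $z^*=(x^*,t^*)$ of $\Lambda$ has $t^*=T$, the first part of Lemma 2.2 suffices. Otherwise put $\tau=T-t^*$. By Lemma 2.2 it is enough to bound $\int_{e^{-L}}^\infty|k_{z^*}^H(s)|\,ds/s$. Under the substitution $s=\tau e^{-\sigma}$, only $0\le\sigma\le L+C$ contributes.

*Step 1: reduction to (3.4).* Let $\kappa=-G(z^*)\ge0$, and put
$$V(y,\sigma)=s^{-1}u(x^*+\sqrt s\,y,t^*+s),\qquad F(y,\sigma)=-G(x^*+\sqrt s\,y,t^*+s).$$
By Lemma 2.1,
$$\dot V=\mathcal LV-F\mathbf 1_{\{V>0\}},\qquad\|V(0)\|\le C,\qquad\|F-\kappa\|\le Ce^{-\sigma/2}.$$
In particular $|k_{z^*}^H|\le C(\kappa+e^{-\sigma/2})$. This settles the case $\kappa=0$. If $\kappa>0$, it shows that the range $\sigma\le\sigma_0:=2\log^+(1/\kappa)$ contributes at most $C$.

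Since $u(z^*)=0$, Dynkin's formula gives $\mathrm EV\le\kappa+Ce^{-\sigma/2}$. Compactness of $\mathbb H^1\subset L^2$ gives $3\|V\|^2\le\frac12\|\nabla V\|^2+C(\mathrm E|V|)^2$. Since $V\ge0$,
$$\frac12\frac d{d\sigma}\|V\|^2=-\tfrac12\|\nabla V\|^2+\|V\|^2-\langle F,V\rangle\le-\|V\|^2+C(\kappa^2+e^{-\sigma}).$$
Hence $\|V(\sigma)\|\le C(\kappa+e^{-\sigma/2})$. Therefore $U(\sigma)=V(\sigma_0+\sigma)/\kappa$ solves (3.4) with $K\le C$.

At $s=\tau e^{-\sigma_0-\sigma}$ we have $k_{z^*}^H(s)=\kappa\langle H,\chi(\sigma)\rangle+O(e^{-\sigma/2})$. Lemma 3.3(i) now proves the claim for $\mathcal H_2$. For $\mathcal H_4$ it remains to bound
$$J=\kappa\int_0^{\min\{\sigma_*,\,L+C\}}\langle|y|^4,\chi\rangle\,d\sigma.$$

*Step 2: truncation in $y$.* Let $\pi(\sigma)=\max\{2,\min(\sigma,\sigma_*-\sigma)\}$. Splitting at $|y|^2=8\log\pi$ gives
$$\langle|y|^4,\chi\rangle\le8M\log\pi+C\pi^{-2}.$$
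Also $\log\pi(\sigma)=\log2+\int_2^\infty\mathbf 1_{\{\lambda<\sigma<\sigma_*-\lambda\}}\,d\lambda/\lambda$. By Fubini's theorem and Lemma 3.3(i),
$$J\le C+C\int_2^L\Gamma(\lambda)\frac{d\lambda}\lambda,\qquad\Gamma(\lambda)=\kappa\int_\lambda^{\sigma_*-\lambda}M,$$
where $\Gamma(\lambda)=0$ if $\lambda\ge\sigma_*/2$. It now suffices to prove that
$$\Gamma(\lambda)\le C\lambda^{-\gamma}+C\,\frac{\omega_z(a)}{\log\lambda},\qquad a=e^{-\lambda/8},\quad2\le\lambda\le L. \tag{3.10}$$

*Step 3: proof of (3.10).* We may assume that $\lambda$ is large. Take $\sigma$ as in Lemma 3.3(ii), such that the equation for $u$ holds almost everywhere in space at the time $t^*+s$, where $s=\tau e^{-\sigma_0-\sigma}$. Then $s\le Ca^4\le a$, and $r(z)\le a^4$ because $\lambda\le L$.

If $\tau<2a$, Lemma 2.1(c) gives $\kappa\alpha(\sigma)\le C\sqrt a$, and (3.10) follows.

Suppose that $\tau\ge2a$, so that $t+a\le T$. Averaging the equation for $u$ gives
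$$\kappa c(\sigma)=\mathrm E\,u_t(x^*+\sqrt sZ,t^*+s)+\kappa\,\mathrm E\chi(\sigma)+O(\sqrt s).$$
By Lemma 2.1(a), $u+Ct^2$ is convex in $t$. Since $u\ge0$,
$$u_t(\cdot,t^*+s)\le u(\cdot,t^*+s+a)/a+Ca.$$
By the Lipschitz bound, $\mathrm E\,u(x^*+\sqrt sZ,t^*+s+a)\le u(x,t+a)+Ca^2$. Since also $|u_t|\le C$, we obtain $\kappa c(\sigma)\le C\omega_z(a)+C/\lambda$. Lemma 3.3(ii) now gives (3.10). ∎

### 3.4. Proof of Theorem 3.1

*Step 1: a discrete potential.* At grid times define $w(\cdot,T)=g_T$ and
$$w(x,t)=\mathrm E\,w(x+\sqrt\delta X,t+\delta)+\nu(x,t),\qquad\nu(x,t)=\int_t^{t+\delta}\mathrm E\,\mu(x+\sqrt\delta Y,t')\,dt'.$$
With $n=(T-t)/\delta$, iteration gives
$$w(x,t)=\mathrm E\,g_T(x+\sqrt\delta S_n)+\int_0^\infty\mathrm E\,\mu\big(x+\sqrt\delta(S_{\lfloor s/\delta\rfloor}+Y),t+s\big)\,ds.$$
Compare this with (2.2). The terminal terms differ by $O(\delta)$, as one sees by replacing the increments with normal ones one at a time. The range $s\le\delta$ contributes $O(\delta)$.

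For $s>\delta$ apply Lemma 3.1 at time $s/\delta$. Its remainder contributes at most $C\int_\delta^\infty(\delta/s)^{3/2}ds=O(\delta)$. Its $\mathcal H_2$ term contributes $O(\delta)$, by Lemma 3.4 applied to a basis of $\mathcal H_2$. Therefore
$$\zeta(z):=w(z)-v(z)=\delta\int_\delta^\infty k_z^{H_Q}(s)\frac{ds}s+O(\delta). \tag{3.11}$$

*Step 2: comparison.* Let $z_n=(x+\sqrt\delta S_n,t+n\delta)$. Since $\nu\ge0$, the sequence $w(z_n)$ is a supermartingale. Let $N_+$ be the first $n$ with $v_\delta(z_n)=\hat g(z_n)$. This time is optimal, so
$$v_\delta(z)\le\mathrm E\,v(z_{N_+})\le w(z)-\mathrm E\,\zeta(z_{N_+}).$$
Let $N_-$ be the first $n$ at which $\nu(z_n)>0$ or the horizon is reached. Then $\mathrm E\,w(z_{N_-})=w(z)$. Since $Y$ is bounded, a point where $\nu>0$ is within $C\sqrt\delta$ of $\Lambda$, and $u\le C\delta$ there. Hence $v_\delta(z)\ge\mathrm E\,v(z_{N_-})-C\delta$. Together these give
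$$\zeta(z)-\mathrm E\,\zeta(z_{N_-})-C\delta\ \le\ v_\delta(z)-v(z)\ \le\ \zeta(z)-\mathrm E\,\zeta(z_{N_+}). \tag{3.12}$$
If $Q\equiv0$, then $\zeta=O(\delta)$ and the proof is complete. In general, put $\eta=\delta\ell(\delta)$. Lemma 3.4 gives $|\zeta|\le C\eta$, and hence the uniform bound $|v_\delta-v|\le C\eta$.

*Step 3: growth of $u$ after the stopping point.* Let $N$ be $N_+$ or $N_-$. By Step 2, $\mathrm E\,v(z_N)\ge v(z)-C\eta$, and $u(z_N)\le C\eta$ unless the horizon is reached. We claim that
$$\mathrm E\,\omega_{z_N}(a)\le\min\{1,\,Ca/r(z)^2\},\qquad\delta^{1/8}\le a\le1. \tag{3.13}$$
Rounding $a$ down to a multiple $a'\ge a/2$ of $\delta$ gives $\omega_{z_N}(a)\le\omega_{z_N}(a')+C\delta/a$. We may therefore assume that $a\ge\frac12\delta^{1/8}$ is a multiple of $\delta$. We may also assume that $t+a\le T$ and $a\le r(z)^2/4$.

Let $N'=\min\{N,(T-a-t)/\delta\}$. Recall that $|w-v|\le C\eta$, and that $w$ is a supermartingale along the walk from any starting point. Hence
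$$\mathrm E\,v(z_{N'}\pm(0,a))\le v(x,t\pm a)+C\eta,$$
and
$$\mathrm E\,v(z_{N'})\ge\mathrm E\,v(z_N)-C\eta\ge v(z)-C\eta.$$
Since $\eta\le Ca^2$, Lemma 2.1(d) yields
$$\mathrm E\,D_av(z_{N'})\le D_av(z)+C\eta\le Ca^2/r(z)^2.$$
On $\{N'<N\}$ we have $D_av(z_{N'})\ge-Ca^2$ and $\omega_{z_N}(a)=0$. On $\{N'=N\}$,
$$D_av(z_N)\ge u(z_N+(0,a))-2u(z_N)-Ca^2\ge a\,\omega_{z_N}(a)-Ca^2.$$
This proves (3.13).

*Step 4: conclusion.* By (3.9) and (3.11),
$$\mathrm E|\zeta(z_N)|\le C\delta+C\delta\int_2^{\log(1/\delta)}\frac{\mathrm E\,\omega_{z_N}(e^{-\lambda/8})}{\lambda\log\lambda}\,d\lambda. \tag{3.14}$$
By (3.13), the range $\lambda>16\log(1/r(z))$ contributes at most $C$ to the integral. The remaining range contributes at most $C\ell(\max\{\delta,r(z)^2\})$. Lemma 3.4 gives the same bound for $|\zeta(z)|/\delta$. The theorem follows from (3.12). ∎

## 4. Sharpness in a variant of Chernoff's associated problem

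Let $\psi\in C_c^\infty(\mathbb R)$ be even and nonincreasing on $[0,\infty)$, with $\psi(0)>0$ and $|\psi^{(j)}|\le1$ for $0\le j\le4$. Suppose that $Q\not\equiv0$, and choose a unit vector $e$ with
$$\kappa_4:=\mathrm E(e\cdot X)^4-3\ne0.$$
For $0<\beta\le\frac14$, consider the problem
$$T=1,\qquad g(x,t)=-t,\qquad g_*(x)=\beta\psi(e\cdot x). \tag{4.1}$$

**Theorem 4.1.** *Assume (3.1) and $\kappa_4\ne0$. If $\beta$ in (4.1) is small enough, there are $t^*\in(0,1)$ and $t_1>0$ such that the following holds for all sufficiently small $\delta$. For every grid time $t$ with $\sqrt\delta\le t-t^*\le t_1$, the point $z=(0,t)$ satisfies $\frac12(t-t^*)\le r(z)^2\le t-t^*$ and*
$$|v_\delta(z)-v(z)|\ge\frac{|\kappa_4|}{20}\,\delta\,\ell(t-t^*).$$
*Consequently, the supremum of $|v_\delta-v|$ over $x$ and the grid times $t\geq 0$ is of exact order $\delta\log\log\log(1/\delta)$.*

The problem depends only on $e\cdot x$, so we take $d=1$. Condition (2.1) holds with $K_0=1$. The constants of Section 3 therefore do not depend on $\beta$.

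### 4.1. The continuation region near its first point

Here $G=-1$ and $\mu=\mathbf 1_\Lambda$ before the horizon. The recursion in the proof of Lemma 2.1 becomes $u_0=g_*$, $u_n=(Pu_{n-1}-\varepsilon)^+$. It preserves the class of even functions that are nonincreasing in $|x|$. It also propagates the inequalities $u_{n-1}-(1+\beta)\varepsilon\le u_n\le u_{n-1}$, which hold for $n=1$. Hence $u$ is even and nonincreasing in $|x|$, and
$$0\le u_t\le1+\beta,\qquad-2\beta\le u_{xx}=2(\mathbf 1_{\{u>0\}}-u_t)\le2. \tag{4.2}$$

While $u(0,t)>0$ we have $u_{xx}(0,t)\le0$, so $u_t(0,t)\ge1$. Thus there is a last time $t^*\in[1-\beta,1)$ at which $u(\cdot,t^*)\equiv0$. Move the origin of time to $t^*$, and call the horizon $\tau$. For $0<t\le\tau$, we have $u(x,t)>0$ exactly when $|x|<b(t)$, where $b$ is finite and nondecreasing. Moreover,
$$u(x,t)\ge t-\beta x^2. \tag{4.3}$$
This gives the bounds on $r(z)$ in Theorem 4.1.

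For $t=\tau e^{-\sigma}$, let $U(y,\sigma)=u(\sqrt t\,y,t)/t$ and $R(\sigma)=b(t)/\sqrt t\ge2$. Then $U$ solves (3.4) with $\xi=0$, and $\chi=\mathbf 1_{\{|y|\ge R\}}$. Let $H_4(y)=y^4-6y^2+3$, so that $H_Q=\kappa_4H_4/24$.

In reversed time, $-u_t$ solves a supercooled Stefan problem. Iterated logarithms are known to occur at singularities of that problem; see Herrero and Velázquez [8]. We derive directly the estimate that we need.

**Lemma 4.1.** *As $L\to\infty$, $\ \int_0^L\langle H_4,\chi\rangle\,d\sigma\ge(2-o(1))\log\log L$.*

*Proof.* Let
$$\varepsilon(\sigma)=-\tfrac12\mathrm E\,U_{yy}=\int_0^\infty y\,|U_y|\,\phi\,dy.$$
Taking the inner product of (3.4) with $y^2-1$ gives $\dot\varepsilon=-R\phi(R)$.

By (4.3), $U$ stays a positive distance from $\mathcal R$, so $\sigma_*=\infty$ in Lemma 3.3. Since $\alpha=2\varepsilon$ is decreasing, part (ii) of that lemma gives
$$\varepsilon(\sigma)\le C/\log\sigma\qquad(\sigma\ge2). \tag{4.4}$$
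By (4.2) and (4.3), $U(R-\frac12,\sigma)\le\frac14$ and $U(1,\sigma)\ge\frac34$. Hence $\varepsilon\ge\frac12\phi(R-\frac12)$. It follows that
$$R\to\infty\quad\text{and}\quad\dot\varepsilon/\varepsilon\to0\qquad\text{as }\sigma\to\infty. \tag{4.5}$$

We next show that
$$\liminf_{\sigma\to\infty}R^2\varepsilon\ge1. \tag{4.6}$$
Only those $\sigma$ with $R^2\varepsilon\le1$ need to be considered. For them, (4.5) gives $\log R=o(\sigma)$. Put $t=\tau e^{-\sigma}$, $t'=R^5t$ and $\sigma'=\sigma-5\log R$, so that $\sigma'\to\infty$.

Since $u(\cdot,0)=0$, Dynkin's formula gives
$$\mathrm E\,u(B_{t'},t')-\mathrm E\,u(x+B_{t'},t')=\int_0^{t'}\big\{\mathrm P(|B_s|<b(s))-\mathrm P(|x+B_s|<b(s))\big\}\,ds,$$
where $B_0=0$. The left side is even in $x$, and its fourth derivative is at most $C/t'$ by (4.2). It is therefore at most $\varepsilon(\sigma')x^2+Cx^4/t'$. The integrand on the right is nonnegative.

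Fix $\vartheta>1$ and take $x=\vartheta b(t)$. Uniformly for $s\le t$, the first probability tends to 1 and the second tends to 0, by (4.5) and the monotonicity of $b$. Dividing by $t$ gives
$$1-o(1)\le\vartheta^2R^2\varepsilon(\sigma')+C\vartheta^4/R.$$
Since $\vartheta>1$ is arbitrary,
$$R(\sigma)^2\,\varepsilon(\sigma')\ge1-o(1). \tag{4.7}$$

By (4.5), $\varepsilon(\sigma')\le R\,\varepsilon(\sigma)$ eventually. Thus $R^3\varepsilon\ge\frac12$ for all large $\sigma$, this being trivial when $R^2\varepsilon>1$. Consequently $-\dot\varepsilon=R\phi(R)\le\varepsilon^2$ for all large $\sigma$, so $1/\varepsilon$ has derivative at most 1. When $R^2\varepsilon\le1$, this gives
$$1/\varepsilon(\sigma')\ge1/\varepsilon(\sigma)-5\log R=(1-o(1))/\varepsilon(\sigma).$$
Now (4.6) follows from (4.7).

Finally, by (4.6),
$$\langle H_4,\chi\rangle=2(R^3-3R)\phi(R)=-2(R^2-3)\dot\varepsilon\ge-(2-o(1))\,\dot\varepsilon/\varepsilon.$$
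Integrate and apply (4.4). ∎

### 4.2. Proof of Theorem 4.1

Keep the shifted time origin, and let $z=(0,t)$ with $t\ge\sqrt\delta$ a grid time. Apply Lemma 2.2 with $z^*=(0,0)$, recalling that $r(z)^2\ge t/2$. By (3.11),
$$\zeta(z)=\frac{\kappa_4\delta}{24}\int_0^{\log(\tau/t)}\langle H_4,\chi\rangle\,d\sigma+O(\delta).$$
By Lemma 4.1, if $t$ is small enough,
$$|\zeta(z)|\ge\frac{|\kappa_4|}{13}\,\delta\,\ell(t). \tag{4.8}$$

It remains to show that the terms $\mathrm E\,\zeta(z_N)$ in (3.12) do not cancel this, where $N=N_\pm$. Let $a=\delta\lfloor\delta^{-1/3}\rfloor$, and at grid times $s$ define
$$\Theta(x,s)=1+\frac{w(x,s)-w(x,s-a)}a=\frac{u(x,s)-u(x,s-a)}a+o(1).$$
The $o(1)$ term is uniform as $\delta\to0$, because $|\zeta|\le C\delta\ell(\delta)=o(a)$.

The stopping set shrinks with time, so $\nu(x,s)\le\nu(x,s-a)$. Hence $\Theta(z_n)$ is a submartingale. We have $\Theta(z)\ge1-o(1)$, since $u_t(0,\cdot)\ge1$ at positive times. By (4.2), $\Theta\le1+\beta+o(1)$ everywhere. If $N$ stops before the horizon, then $u(z_N)\le C\delta\ell(\delta)$, so $\Theta(z_N)\le o(1)$. Optional stopping gives
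$$1\le(1+\beta)\,\mathrm P(N\text{ reaches the horizon})+o(1).$$
For small $\delta$, therefore, $N$ stops before the horizon with probability at most $\beta$.

Since $\omega$ vanishes at the horizon, (3.13) improves to $\mathrm E\,\omega_{z_N}(e^{-\lambda/8})\le\min\{\beta,Ce^{-\lambda/8}/t\}$. Then (3.14) gives
$$\mathrm E|\zeta(z_N)|\le C\delta\{1+\beta\ell(t)\},$$
with $C$ independent of $\beta$. Choose first $\beta$ and then $t_1$ small enough. The stated lower bound follows from (3.12) and (4.8).

For the last assertion, take $t\in[\sqrt\delta,\sqrt\delta+\delta]$, for which $\ell(t)\sim\ell(\delta)$, and use Theorem 3.1 for the upper bound. ∎

## Appendix A

*Proof of Lemma 3.1.* The construction is a randomized form of the box splines used in lattice approximation. Let $\varphi$ be the characteristic function of $X$, and let $D_1,\dots,D_d$ be independent copies of $X_1-X_2$. For large $b$, the event
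$$\Omega=\{\max_i|D_i|\le b,\ \text{ and }\max_i|\xi\cdot D_i|\ge|\xi|/b\text{ for all }\xi\}$$
has positive probability. Let $Y_1$ have the conditional law, given $\Omega$, of $\sum_i\upsilon_iD_i$. Here the $\upsilon_i$ are uniform on $[-\frac12,\frac12]$ and independent of each other and of the $D_i$. Then $Y_1$ is bounded and symmetric and has a density. Its characteristic function satisfies
$$|\varphi_1(\xi)|\le\mathrm E\Big[\prod_i\Big|\frac{\sin(\xi\cdot D_i/2)}{\xi\cdot D_i/2}\Big|\ \Big|\ \Omega\Big]\le\frac C{|\xi|}\,\mathrm E|\sin(\xi\cdot D_1/2)|\le\frac C{|\xi|}\big(1-|\varphi(\xi)|^2\big)^{1/2}. \tag{A.1}$$

Let $Y$ be the sum of $7d$ independent copies of $Y_1$, and let $\Sigma$ be its covariance matrix. Put $\Sigma'=\Sigma-(s-j)I$ and $H_{j,s}(y)=\frac12(y^\top\Sigma'y-\operatorname{tr}\Sigma')$. The Fourier transform of the difference to be estimated is
$$\Phi(\xi)=(\varphi^j\varphi_1^{7d})(\xi/\sqrt s)-e^{-|\xi|^2/2}\big\{1+s^{-1}\big(Q(\xi)-\tfrac12\xi^\top\Sigma'\xi\big)\big\}.$$
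By the Cauchy–Schwarz inequality and Plancherel's theorem, it suffices to show that $\|\partial^\alpha\Phi\|_{L^2(d\xi)}\le Cs^{-3/2}$ for $|\alpha|\le d$.

Let $c_0>0$ be small. On $|\xi|\le c_0\sqrt s$ we use the usual Edgeworth argument, as in [1]. Expanding $\log\varphi$ and $\log\varphi_1$ writes the first term of $\Phi$ as
$$\exp\big\{-\tfrac12|\xi|^2+s^{-1}\big(Q(\xi)-\tfrac12\xi^\top\Sigma'\xi\big)+\rho(\xi)\big\},\qquad|\partial^\alpha\rho|\le Cs^{-3/2}(1+|\xi|)^5.$$
The exponent has real part at most $-|\xi|^2/8$. Hence $|\partial^\alpha\Phi|\le Cs^{-3/2}(1+|\xi|)^Ce^{-|\xi|^2/8}$ in this range.

For $|\xi'|>c_0$, (A.1) bounds the derivatives of order at most $d$ of $\varphi^j\varphi_1^{7d}$ at $\xi'$ by
$$Cj^d\,|\varphi|^{(j-d)^+}(1-|\varphi|^2)^{3d}\,|\xi'|^{-6d}\le Cj^{-2d}|\xi'|^{-6d}.$$
After the substitution $\xi'=\xi/\sqrt s$, their $L^2(d\xi)$ norms are at most $Cj^{-2d+d/4}\le Cs^{-3/2}$. The Gaussian term of $\Phi$ is exponentially small in this range. ∎

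*Proof of Lemma 3.2.* Write $f=f(U)$, $\mathcal D=\mathcal D(U)$ and $\chi=\mathbf 1_{\{U=0\}}$.

(a) We may assume that $\|f\|\le1$ and $\mathcal D\le1$. Let $a=\mathrm EU-1$, $b=\mathrm E[yU]$ and $m=\mathrm E\chi$. Testing $f$ against $U$, $1$ and $y$ gives
$$\langle f,U\rangle=2\mathcal D+a,\qquad\mathrm Ef=a+m,\qquad\mathrm E[yf]=\tfrac12b+\mathrm E[y\chi].$$
The first two identities give $|a|+m\le C(\|f\|+\mathcal D)$. By Hölder's inequality $|\mathrm E[y\chi]|\le Cm^{3/4}$, so $|b|\le C(\|f\|+\mathcal D)^{3/4}$. By (3.3),
$$\mathcal D\le\tfrac12a^2+\tfrac14|b|^2\le C\big(\|f\|^{3/2}+\mathcal D^{3/2}\big).$$
The last term can be absorbed if $\eta_0$ is small.

(b) We first show that $f(U)=0$ and $W(U)<\frac12$ imply $U\in\mathcal R$. This classification is known from [2]; we include a proof in the present function space.

If $\{U=0\}$ were null, then $U\in1+\mathcal H_2$ and $W(U)=\frac12$. So this set has positive measure. By elliptic regularity $U\in C^1$. Each derivative $V=\partial_eU$ vanishes on $\{U=0\}$ and satisfies $\Delta V-y\cdot\nabla V+V=0$ elsewhere. Testing with $(\pm V-\varepsilon)^+$ times a cutoff, and passing to the limit, gives $\|\nabla V^\pm\|=\|V^\pm\|$.

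Suppose that both $V^+$ and $V^-$ are nonzero. Then some combination $V^+-aV^-$ has mean zero and attains equality in the Gaussian Poincaré inequality. It is therefore a nonzero linear function, which cannot vanish on a set of positive measure. Thus every directional derivative of $U$ has a constant sign, and all nonzero gradients point in one direction.

Hence either $U=0$, or $U$ is a nondecreasing function of one coordinate $y$ and is positive exactly on a half-line $(y_0,\infty)$. In the second case $V=U'$ satisfies $V(y_0)=0$ and $V'(y_0+)=2$. Its equation shows that $\phi\,(yV'-V)$ is constant on $(y_0,\infty)$, with value $2y_0\phi(y_0)$. This function is integrable because $V\in\mathbb H^1$. So $y_0=0$, $V=2y^+$ and $U=(y^+)^2$.

For the quantitative statement we follow the contradiction scheme of Weiss [19]. Let $h\in\mathcal R$ be nearest to $U$, and now write $V=U-h$. Since $f(h)=0$, testing $f$ against $V$ gives
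$$\tfrac12\|\nabla V\|^2+\mathrm E[U\mathbf 1_{\{h=0\}}]+\mathrm E[h\chi]=\|V\|^2-\langle f,V\rangle. \tag{A.2}$$
Also
$$W(U)-W(h)=\tfrac14\|\nabla V\|^2-\tfrac12\|V\|^2+\mathrm E[U\mathbf 1_{\{h=0\}}].$$
It therefore suffices to prove that $\|V\|\le C\|f\|$.

Suppose instead that functions $U_j$ satisfy the hypotheses, with $\varepsilon_j:=\|V_j\|>j\|f_j\|$. Then $f_j\to0$ and $U_j$ is bounded in $\mathbb H^2$. Along a subsequence, $U_j\to U_\infty$ in $\mathbb H^1$ and almost everywhere, and $\mathbf 1_{\{U_j>0\}}$ converges weakly to $\mathcal LU_\infty$. This limit equals 1 on $\{U_\infty>0\}$. It vanishes almost everywhere on $\{U_\infty=0\}$, because $U_\infty\in\mathbb H^2$. Thus $f(U_\infty)=0$ and $W(U_\infty)\le\frac12-\eta_0$. It follows that $U_\infty\in\mathcal R$ and $\varepsilon_j\to0$.

After rotations and a further subsequence, the nearest points $h_j$ all equal $h=0$ or all equal $h=(y_d^+)^2$. By (A.2), $V_j/\varepsilon_j$ is bounded in $\mathbb H^1$. A subsequence converges in $L^2$ to some $\bar V\in\mathbb H^1$ with $\|\bar V\|=1$. The two expectations in (A.2) are $O(\varepsilon_j^2)$. The first shows that $\bar V=0$ on $\{h=0\}$, which excludes $h=0$. The second shows that $\chi_j/\varepsilon_j\to0$ locally in $L^1$ on $\{y_d>0\}$, so $\mathcal L\bar V=0$ there.

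The odd extension of $\bar V$ across $\{y_d=0\}$ then lies in the kernel $\mathcal H_2$ of $\mathcal L$. Hence $\bar V$ is a linear combination of the functions $y_iy_d^+$, $i<d$. But $h$ minimizes the distance to $U_j$ among its rotations, so each $V_j$ is orthogonal to these functions. Therefore $\bar V=0$, a contradiction. ∎

## References

[1] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* John Wiley, New York.

[2] Caffarelli, L., Petrosyan, A. and Shahgholian, H. (2004). Regularity of a free boundary in parabolic potential theory. *J. Amer. Math. Soc.* **17**, 827–869.

[3] Chernoff, H. (1965). Sequential tests for the mean of a normal distribution. IV. (Discrete case). *Ann. Math. Statist.* **36**, 55–68.

[4] Chernoff, H. and Petkau, A. J. (1976). An optimal stopping problem for sums of dichotomous random variables. *Ann. Prob.* **4**, 875–889.

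[5] Chernoff, H. and Petkau, A. J. (1986). Numerical solutions for Bayes sequential decision problems. *SIAM J. Sci. Statist. Comput.* **7**, 46–59.

[6] Colombo, M., Spolaor, L. and Velichkov, B. (2020). On the asymptotic behavior of the solutions to parabolic variational inequalities. *J. Reine Angew. Math.* **768**, 149–182.

[7] Dupuis, P. and Wang, H. (2005). On the convergence from discrete to continuous time in an optimal stopping problem. *Ann. Appl. Prob.* **15**, 1339–1366.

[8] Herrero, M. A. and Velázquez, J. J. L. (1996). Singularity formation in the one-dimensional supercooled Stefan problem. *Europ. J. Appl. Math.* **7**, 119–150.

[9] Jaillet, P., Lamberton, D. and Lapeyre, B. (1990). Variational inequalities and the pricing of American options. *Acta Appl. Math.* **21**, 263–289.

[10] Jakobsen, E. R. (2003). On the rate of convergence of approximation schemes for Bellman equations associated with optimal stopping time problems. *Math. Models Methods Appl. Sci.* **13**, 613–644.

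[11] Lai, T. L., Yao, Y.-C. and AitSahlia, F. (2007). Corrected random walk approximations to free boundary problems in optimal stopping. *Adv. Appl. Prob.* **39**, 753–775.

[12] Lamberton, D. (2002). Brownian optimal stopping and random walks. *Appl. Math. Optim.* **45**, 283–324.

[13] Lamberton, D. (2018). On the binomial approximation of the American put. arXiv:1802.05614.

[14] Lindgren, E. and Monneau, R. (2015). Pointwise regularity of the free boundary for the parabolic obstacle problem. *Calc. Var. Partial Differential Equations* **54**, 299–347.

[15] Martínez, A. and Ros-Oton, X. (2026). Dimension of the singular set in the parabolic obstacle problem. arXiv:2603.06352.

[16] Monneau, R. (2003). On the number of singularities for the obstacle problem in two dimensions. *J. Geom. Anal.* **13**, 359–389.

[17] Šiška, D. (2011). Error estimates for finite difference approximations of American put option price. arXiv:1109.4032.

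[18] Weiss, G. S. (1999). Self-similar blow-up and Hausdorff dimension estimates for a class of parabolic free boundary problems. *SIAM J. Math. Anal.* **30**, 623–644.

[19] Weiss, G. S. (1999). A homogeneity improvement approach to the obstacle problem. *Invent. Math.* **138**, 23–50.
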